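# Who Collapses Last? Class-by-Class Rates in the SELI Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under class imbalance, the max-margin solution of the unconstrained-features model has the Simplex-Encoded-Labels Interpolation (SELI) geometry. In this geometry all margins are equal and every class is a single point. We ask whether the $k$ classes shrink at the same speed. For unregularized cross-entropy gradient flow we find the exact rate at which two examples of a class merge. The result covers all class sizes, all feature dimensions $d\ge k-1$, and almost every initialization that leads to SELI.

If $d=k-1$, class $c$ shrinks like $t^{-\gamma_c+o(1)}$, where $\gamma_c$ is computed from the dual certificate of the SELI geometry. Larger classes have strictly smaller exponents. Under STEP imbalance with ratio $R$, the minority exponent is exactly $\sqrt R$ times the majority exponent. The exponents sum to at most $1/2$, so every imbalance makes overall collapse slower than the balanced rate $t^{-1/(2k)}$. Reweighting the loss does not change them. If $d\ge k$, the embeddings freeze at a positive distance and their logits merge at the exact rate $(\log t)^{-3/2}$.

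## 1 Introduction

When a classifier is trained past zero error, do all of its classes collapse together? If some lag behind, are they the rare ones or the frequent ones? Is the speed set by the data, the loss, or the architecture?

Neural collapse [1] is the observation that, late in training, the embeddings of each class concentrate at their mean while the means and the classifiers settle into a rigid configuration. For imbalanced data, Thrampoulidis, Kini, Vakilian and Behnia [2] identified this configuration in the unconstrained-features model (UFM) and named it the SELI geometry. Their experiments approach it more slowly as the imbalance grows. Their theorem, however, describes only the limit, where every class has collapsed completely. This suggests the following question.

*Does each class collapse at a rate of its own, and can that rate be read off the SELI geometry?*

**Contributions.** The answer lies in the dual certificate $UV^T$, which serves in [2] as a proof device. We read it as a weighted complete graph on the classes. Comparing the edges at a vertex $c$ with the whole graph defines a *collapse operator* $T_c$, which governs the collapse of class $c$ in every dimension (Theorem 1 and Table 1).

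When $d=k-1$, the eigenvalues of $T_c$ are power-law exponents. They are ordered by class size, they share a fixed budget, and they describe the degree of $c$ in a random spanning tree (Theorem 2). We compute them for STEP imbalance and bound them for arbitrary class sizes. For example, ten balanced classes all shrink like $t^{-1/20}$. If five of them are $100$ times larger than the others, the minorities speed up to about $t^{-1/14}$ and the majorities slow down to about $t^{-1/142}$.

| | Distance between two embeddings of class $c$ | Distance between their logits |
|---|---|---|
| Implied by convergence in direction | $o(\sqrt{\log t})$ | $o(\log t)$ |
| $d=k-1$ **[Thm. 1(i)]** | $t^{-\gamma_c+o(1)}$ | $t^{-\gamma_c+o(1)}$ |
| $d\ge k$ **[Thm. 1(ii)]** | tends to a positive limit | $\Theta((\log t)^{-3/2})$ |

**Table 1.** Rates for almost every initialization that leads to the SELI geometry.

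**Why majorities?** Suppose two examples of one class differ along $w_j-w_{j'}$, where $j,j'$ are two other classes of equal size. The force pulling them together is proportional to the probability they assign to $j$, times $\|w_j-w_{j'}\|^2$. We show that, for the unweighted loss, a majority example asymptotically gives a minority class the same probability that a minority example gives a majority class. But the squared distance between minority classifiers is $\sqrt R$ times smaller than that between majority classifiers. A majority class is therefore only weakly compressed in the directions that separate minorities.

### 1.1 Related works

The UFM is due to [3, 4]. Its minimizers under imbalance are studied in [2, 4, 5, 6, 7]. Within-class collapse is exact at a minimizer, so these results give no rates.

For unregularized cross-entropy, limit directions of gradient flow are KKT points of a max-margin problem [8, 9]. Garrod, Keating and Thrampoulidis [10] prove convergence to neural collapse for balanced classes from Hadamard initialization, and study depth in [11]. With that initialization each class is collapsed from the start. For the square loss, within-class variability is analyzed along the central path in [12, 13]. Early in training, frequent classes are learned first [14, 15]; the order we find in the terminal phase is the reverse. To our knowledge, the rates in Table 1 are new even for balanced classes.

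Several of our tools are borrowed. Dual variables determine the second-order term of gradient descent for linear predictors [16], and Proposition 2 is a bilinear counterpart of that fact. We also use the conservation law of [17], Volterra's Lyapunov function [18], the Lyapunov–Perron method [19], the matrix-tree theorem [20], and the principle that fractional powers of Laplacians are Laplacians [21].

### 1.2 Organization

Sec. 2 sets up the model. Sec. 3 states the rates and describes the exponents. Sec. 4 discusses width and reweighting, and Sec. 5 lists limitations. Complete proofs are in the Supplementary Material.

**Notation.** We write $e_j$ for standard basis vectors, $\mathbf 1$ for the all-ones vector, and $P=I_k-\frac1k\mathbf 1\mathbf 1^T$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_2$ is the spectral norm, and $\dagger$ is the pseudoinverse. We write $f\asymp g$ if $f/g$ stays between two positive constants.

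## 2 Problem setup

There are $k\ge3$ classes of sizes $n_1\ge\dots\ge n_k\ge1$, and $n$ examples with labels $y_i$. The parameter $\theta=(W,H)$ consists of classifiers $W=[w_1,\dots,w_k]\in\mathbb R^{d\times k}$ and embeddings $H=[h_1,\dots,h_n]\in\mathbb R^{d\times n}$, with $d\ge k-1$. The logits are $Z=W^TH=[z_1,\dots,z_n]$, and the loss is
$$\mathcal L(Z)=\sum_i\ell_{y_i}(z_i),\qquad \ell_c(z)=\omega_c\log\sum_j e^{z[j]-z[c]}.$$
The class weights $\omega_c$ are positive integers. Plain cross-entropy has $\omega_c=1$.

### 2.1 Gradient flow

With $G=-\nabla\mathcal L(Z)$, gradient flow is
$$\dot W=HG^T,\qquad \dot H=WG.$$
Since $G$ is bounded, the flow exists for all times and its time-$t$ maps are diffeomorphisms. The matrix
$$\Delta=WW^T-HH^T$$
is conserved. Since $G^T\mathbf 1=0$, the mean classifier is also conserved, and subtracting it changes neither $G$ nor $WG$. We therefore assume $W\mathbf 1=0$. "Almost every" refers to Lebesgue measure on this space of parameters.

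### 2.2 SELI trajectories

Let $Y\in\mathbb R^{k\times n}$ be the one-hot label matrix. The simplex-encoded label matrix of [2] is $\hat Z=PY$, with compact SVD $\hat Z=V\Lambda U^T$. Put
$$A=V\Lambda V^T,\qquad L=A^\dagger=V\Lambda^{-1}V^T .$$
Both matrices vanish on $\mathbf 1$ and are positive definite on $\mathbf 1^\perp$.

**Definition 1.** A *SELI point* is a parameter with $(W^TW,\,W^TH,\,H^TH)=(A,\,\hat Z,\,U\Lambda U^T)$. A trajectory is a *SELI trajectory* if $r:=\|\theta\|^2/(2\operatorname{tr}\Lambda)\to\infty$ and every limit point of $\theta/\sqrt r$ is a SELI point. We write $\Omega$ for the set of initializations of such trajectories.

**Proposition 1.** For all class sizes, $\Omega$ is nonempty and open. A trajectory whose loss falls below $\log2$ is a SELI trajectory if and only if some limit point of $W/\|\theta\|$ has rank $k-1$. For $k=3$ this rank condition is automatic.

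### 2.3 Class-imbalance model

Class sizes are arbitrary unless stated otherwise. In $(R,\rho)$-STEP imbalance [2], there are $\rho k$ minority classes of a common size, and the other classes are $R$ times as large.

## 3 Rates of within-class collapse

The dual certificate of [2] satisfies $VU^T=L\hat Z=LY$, so its entries are those of $L$. For $c\ne j$ put $a_{cj}=-L[c,j]$. These numbers are positive for all class sizes (Lemma A.1). Thus $L$ is the Laplacian of a complete graph with edge weights $a_{cj}$, which we call the *class graph*.

**Definition 2 (Collapse exponents).** For each class $c$ let
$$S_c=\sum_{j\ne c}a_{cj}(e_c-e_j)(e_c-e_j)^T,\qquad T_c=\tfrac12AS_c .$$
We regard the *collapse operator* $T_c$ as acting on $\mathbf 1^\perp$. It is self-adjoint and positive definite for the inner product $x^TLy$. Its eigenvalues $\gamma_{c,1}\le\dots\le\gamma_{c,k-1}$ are the *collapse exponents* of $c$, and we write $\gamma_c=\gamma_{c,1}$.

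**Theorem 1 (Rates of collapse).** Let $i\ne i'$ be two examples of class $c$. Put $\delta=h_i-h_{i'}$ and $\zeta=z_i-z_{i'}$. On every SELI trajectory, the limits $\hat W=\lim W/\sqrt{\log t}$ and $\delta_\infty=\lim\delta$ exist, and the following hold.

(i) Let $d=k-1$. For every initialization in $\Omega$ with $\delta(0)\ne0$, there is an $l$ such that
$$\|\delta(t)\|=t^{-\gamma_{c,l}+o(1)},\qquad\|\zeta(t)\|=t^{-\gamma_{c,l}+o(1)} .$$
For almost every initialization in $\Omega$, the exponent is $\gamma_c$.

(ii) Let $d\ge k$. For every initialization in $\Omega$,
$$\lim_{t\to\infty}(\log t)^{3/2}\,\zeta(t)=-\tfrac12\,T_c^{-1}L\hat W^T\Delta\,\delta_\infty .\tag{1}$$
For almost every initialization in $\Omega$, this limit is nonzero, and in particular $\delta_\infty\ne0$.

**Universality.** The exponents depend only on the class proportions, because rescaling all sizes multiplies $A$ and $S_c$ by reciprocal factors.

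**One operator for both regimes.** In (i), differences within a class decay under $T_c$ in logarithmic time. In (ii), they are continually forced, and $T_c^{-1}$ gives the response.

### 3.1 Invariant properties: order and budget

**Theorem 2 (Structure of the exponents).** The following hold for all class sizes.

(i) *Order.* If $n_c\ge n_{c'}$, then $\gamma_{c,l}\le\gamma_{c',l}$ for every $l$. If $n_c>n_{c'}$, then $\gamma_c<\gamma_{c'}$.

(ii) *Budget.* Every class has $\gamma_c<\gamma_{c,k-1}=\frac12$. Moreover,
$$\sum_c\sum_l\gamma_{c,l}=k-1,\qquad\sum_c\gamma_c\le\tfrac12 .$$

(iii) *Spanning trees.* Draw a spanning tree of the class graph with probability proportional to the product of its edge weights. The degree of $c$ is distributed as a sum of independent Bernoulli variables with means $2\gamma_{c,1},\dots,2\gamma_{c,k-1}$.

The first identity in (ii) is Foster's theorem on effective resistances [20], applied to the class graph.

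#### 3.1.1 Special case: Balanced data

**Corollary 1.** The slowest exponent satisfies $\min_c\gamma_c=\gamma_1\le\frac1{2k}$, with equality if and only if the classes are balanced.

*Proof.* For balanced classes, $2kT_c$ is the Laplacian of an unweighted star, whose nonzero eigenvalues are $1$ and $k$. Otherwise $\gamma_1<\gamma_k$, so $\gamma_1$ is strictly below the average of the $\gamma_c$, which is at most $\frac1{2k}$. ∎

### 3.2 How the exponents change with imbalances

**Lemma 1 (STEP imbalance).** Assume $(R,\rho)$-STEP imbalance with at least two classes of each kind. Then
$$\gamma_{\rm maj}=\frac1{2k\sqrt{1-\rho+\rho R}},\qquad\gamma_{\rm minor}=\sqrt R\,\gamma_{\rm maj}.$$

For $R>1$, the minorities thus collapse faster than they would in a balanced dataset. A square-root law persists beyond STEP imbalance.

**Lemma 2 (Arbitrary imbalance).** For every class $c$ and every $j\notin\{c,k\}$,
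$$\frac1{2k}\sqrt{\frac{n_k}{n_c}}\ \le\ \gamma_c\ \le\ \frac1{2(k-j)}\sqrt{\frac{n_j}{n_c}} .$$

For a power-law tail $n_c\propto c^{-\beta}$, take $j$ near $k/2$. This gives $\gamma_c\asymp\frac1k(c/k)^{\beta/2}$, with constants depending only on $\beta$.

### 3.3 Proof sketch

In the SELI geometry all wrong classes are tied. The first step is to find how the flow breaks these ties.

**Proposition 2.** On every SELI trajectory, for all $i$ and all $j\ne y_i$,
$$(w_{y_i}-w_j)^Th_i=\log(2t\log t)-\log\frac{a_{y_ij}}{\omega_{y_i}}+O\Big(\frac{\log\log t}{\log t}\Big).$$

To prove this, we show that in the time $s=\log t$ the rescaled softmax probabilities follow a perturbed Lotka–Volterra system with equilibrium $(a_{cj})$. It follows that the Hessian of $\ell_c$ is asymptotic to $S_c/(2ts)$, while $W^TW\sim sA$. Hence $d\zeta/ds\approx-T_c\zeta$, plus a forcing term caused by the slow rotation of the span of the classifiers. That term is absent when $d=k-1$. Otherwise the conservation law shows that it is of order $s^{-3/2}$.

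For the almost-everywhere statements, we move a single embedding at a late time. We show that the original and the perturbed trajectory cannot both collapse exceptionally fast, and then apply Fubini's theorem.

## 4 The roles of width and reweighting

### 4.1 Width matters

Let $\Sigma_W$ and $\Sigma_B$ be the within-class and between-class covariances of the embeddings.

**Corollary 2.** Suppose $n_1\ge2$. For almost every initialization in $\Omega$,
$$\frac{\operatorname{tr}\Sigma_W}{\operatorname{tr}\Sigma_B}=\begin{cases}t^{-2\gamma_1+o(1)},&d=k-1,\\ \Theta(1/\log t),&d\ge k.\end{cases}$$

*Proof.* The numerator is a positive combination of the squared within-class distances. The denominator is of order $r\sim\log t$ (Sec. B.2). Apply Theorem 1. ∎

With even one spare dimension, this metric tends to zero only because the class means diverge. Exactly balanced layers, $\Delta=0$, are an exception. In that case all embeddings start and stay in the initial span of the classifiers, and the flow reduces to $d=k-1$.

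### 4.2 Reweighting does not matter

Class weights are known to lose their effect on the limiting direction [22], although they equalize the early dynamics [14]. Theorem 1 shows that they do not change the terminal rates either. By Proposition 2, the weight $\omega_c$ raises the margins of class $c$ by $\log\omega_c$. This cancels the weight in both the gradient and the Hessian.

## 5 Outlook

Our results concern the open set $\Omega$. We do not address whether $\Omega$ has full measure, which is a form of conjecture (C1) in [2]. We treat gradient flow rather than SGD, and the rates are asymptotic.

In a deep network the embeddings share parameters, so the order of the classes may differ from that in the UFM. Indeed, [23] reports a larger relative spread in tail classes of trained networks. It would be interesting to determine which couplings between embeddings preserve the order and the budget of Theorem 2.

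## Roadmap to the Supplementary Material

Sec. A studies the class graph and proves Theorem 2 and Lemmas 1 and 2. Sec. B proves Propositions 1 and 2 and the parts of Theorem 1 that hold on every SELI trajectory. Sec. C proves the almost-everywhere statements.

## A Properties of the class graph

### A.1 Edge weights

For $x\ge0$ let $g=g(x)\in\mathbb R^k$ have entries $g_c=1/(n_c+x^2)$. Put
$$f=\sum_cg_c,\qquad\mathcal R_x=\operatorname{diag}(g)-gg^T/f .$$

**Lemma A.1.** On $\mathbf 1^\perp$ we have $\mathcal R_x=(A^2+x^2I)^{-1}$, and $L=\frac2\pi\int_0^\infty\mathcal R_x\,dx$. Hence
$$a_{cj}=\frac2\pi\int_0^\infty\frac{g_cg_j}{f}\,dx>0 .$$
For $j\notin\{c,c'\}$, the difference $a_{c'j}-a_{cj}$ has the sign of $n_c-n_{c'}$.

*Proof.* Let $N=\operatorname{diag}(n_1,\dots,n_k)$, so that $A^2=\hat Z\hat Z^T=PNP$. The matrix $\mathcal R_x$ is symmetric, $\mathcal R_x\mathbf 1=0$, and $(N+x^2I)\mathcal R_x=I-\mathbf 1g^T/f$. Multiplying on the left by $P$ gives $(A^2+x^2I)\mathcal R_x=P$. Now apply $\frac2\pi\int_0^\infty\frac{dx}{\sigma^2+x^2}=\frac1\sigma$ to each positive eigenvalue $\sigma$ of $A$. The remaining claims follow by reading off entries. ∎

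Since $L$ is symmetric and $L\mathbf 1=0$,
$$L=\sum_{c<j}a_{cj}(e_c-e_j)(e_c-e_j)^T=\tfrac12\sum_cS_c .\tag{2}$$
The matrix $\bar S_c=L-S_c\succeq0$ is the Laplacian of the edges that avoid $c$. The numbers $2\gamma_{c,l}$ are the min-max values, on $\mathbb R^k$ modulo constants, of
$$\varphi_c(v)=\frac{v^TS_cv}{v^TLv}=\frac{v^TS_cv}{v^TS_cv+v^T\bar S_cv}.$$

### A.2 Proof of Theorem 2

*Proof of (ii).* We have $\varphi_c\le1$ and $\varphi_c(e_c)=1$. Since $k\ge3$, we also have $\bar S_c\ne0$. Thus $\gamma_c<\gamma_{c,k-1}=\frac12$.

By (2), $\sum_cT_c=AL=P$. Taking traces gives
$$k-1=\sum_{c,l}\gamma_{c,l}\ge\frac k2+(k-2)\sum_c\gamma_c ,$$
and so $\sum_c\gamma_c\le\frac12$.

*Proof of (i).* Let $\tilde v$ be $v$ with coordinates $c$ and $c'$ exchanged. Then
$$\begin{aligned}\tilde v^TS_{c'}\tilde v-v^TS_cv&=\sum_{j\ne c,c'}(a_{c'j}-a_{cj})(v_c-v_j)^2,\\ v^T\bar S_cv-\tilde v^T\bar S_{c'}\tilde v&=\sum_{j\ne c,c'}(a_{c'j}-a_{cj})(v_{c'}-v_j)^2 .\end{aligned}$$
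If $n_c\ge n_{c'}$, both sums are nonnegative. Hence $\varphi_c(v)\le\varphi_{c'}(\tilde v)$, and the min-max principle orders all the exponents.

Now let $n_c>n_{c'}$ and let $\tilde v$ minimize $\varphi_{c'}$. Since $v$ is not constant, at least one of the two sums is positive. Also $\tilde v^T\bar S_{c'}\tilde v>0$, because $\gamma_{c'}<\frac12$. Therefore $2\gamma_c\le\varphi_c(v)<\varphi_{c'}(\tilde v)=2\gamma_{c'}$.

*Proof of (iii).* The matrix $L+(x-1)S_c$ is the Laplacian obtained by multiplying the weights at $c$ by $x$. By the matrix-tree theorem, the determinant of a Laplacian on $\mathbf 1^\perp$ is $k$ times the total weight of its spanning trees. So
$$\mathbb E\,x^{\deg(c)}=\frac{\det(L+(x-1)S_c)}{\det L}=\prod_l\big(1-2\gamma_{c,l}+2\gamma_{c,l}\,x\big).\qquad∎$$

### A.3 Proof of Lemma 1

Let $\mathcal I$ be the group of classes (majority or minority) that contains $c$, and let $\mathcal J$ be the other group. Denote their class sizes by $m$ and $m'$, and put $\phi=|\mathcal I|/k$.

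The matrix $PNP$ has eigenvalue $m$ on zero-sum vectors supported on $\mathcal I$, and eigenvalue $m'$ on those supported on $\mathcal J$. Its remaining positive eigenvalue is $\sigma^2=(1-\phi)m+\phi m'$, as in [2]. Consequently, edges between the groups have weight $b=1/(k\sigma)$, and edges inside $\mathcal I$ have the weight $a$ determined by
$$|\mathcal I|\,a+|\mathcal J|\,b=m^{-1/2}.$$

Direct substitution gives the following solutions of $S_cv=2\gamma Lv$.

- The vector $e_c$ has $2\gamma=1$.
- Zero-sum vectors supported on $\mathcal J$ have $2\gamma=b\sqrt{m'}$.
- Zero-sum vectors supported on $\mathcal I\setminus\{c\}$ have $2\gamma=a\sqrt m$.
- The vector equal to $0$ at $c$, to $|\mathcal J|b$ on $\mathcal I\setminus\{c\}$, and to $-(|\mathcal I|-1)a$ on $\mathcal J$ has $2\gamma=a\sqrt m$.

These vectors span $\mathbb R^k$ modulo constants. By concavity, $\sigma\ge(1-\phi)\sqrt m+\phi\sqrt{m'}$. Therefore
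$$a\sqrt m=\frac{\sigma-(1-\phi)\sqrt m}{\phi k\sigma}\ge\frac{\sqrt{m'}}{k\sigma}=b\sqrt{m'} .$$
So $\gamma_c=\sqrt{m'}/(2k\sigma)$, which gives both formulas. ∎

### A.4 Proof of Lemma 2

*Lower bound.* We have
$$v^T\mathcal R_xv=\min_{b\in\mathbb R}\sum_jg_j(v_j-b)^2\le\sum_jg_j(v_j-v_c)^2 .$$
Multiply by $g_c/f$, integrate, and use $f\le kg_k$. This gives
$$S_c\succeq\frac2{\pi k}\int_0^\infty\frac{n_k+x^2}{n_c+x^2}\,\mathcal R_x\,dx .$$
The right side is a function of $A$. Every positive eigenvalue $\sigma$ of $A$ is at least $\sqrt{n_k}$, and the corresponding eigenvalue of the right side is
$$\frac1{k\sigma}\Big(1-\frac{n_c-n_k}{\sqrt{n_c}\,(\sigma+\sqrt{n_c})}\Big)\ge\frac1{k\sigma}\sqrt{\frac{n_k}{n_c}} .$$
Hence $S_c\succeq\frac1k\sqrt{n_k/n_c}\,L$.

*Upper bound.* Since $g_l\ge g_j$ for $l\ge j$, we have $g_j/f\le\tau:=1/(k-j+1)$. Lemma A.1 then gives $a_{cj}\le\tau n_c^{-1/2}$ and $L[j,j]\ge(1-\tau)n_j^{-1/2}$. Finally, $2\gamma_c\le\varphi_c(e_j)=a_{cj}/L[j,j]$. ∎

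## B Dynamics along SELI trajectories

We index margins by $\nu=(i,j)$ with $j\ne y_i$, and put
$$m_\nu(\theta)=(w_{y_i}-w_j)^Th_i,\qquad a_\nu=a_{y_ij}.$$
For a vector $b=(b_\nu)$, let $G_b\in\mathbb R^{k\times n}$ have columns $\sum_{j\ne y_i}b_{ij}(e_{y_i}-e_j)$. Then
$$\sum_\nu b_\nu\nabla m_\nu=(HG_b^T,\,WG_b),\qquad G_a=LY=VU^T .$$
Let $\pi_i$ be the softmax of $z_i$ and put $p_\nu=\omega_{y_i}\pi_i[y_i]\,e^{-m_\nu}$. Then $G=G_p$.

### B.1 Proof of Proposition 1

Consider the max-margin problem of minimizing $\frac12\|\theta\|^2$ subject to $m_\nu\ge1$ for all $\nu$. The first part of the next lemma is the duality argument of [2], with Lemma A.1 supplying the signs for arbitrary class sizes.

**Lemma B.1.** The minimizers are exactly the SELI points $\hat\theta$, and they satisfy $\hat\theta=\sum_\nu a_\nu\nabla m_\nu(\hat\theta)$. Every KKT point with $\operatorname{rank}W=k-1$ is a minimizer.

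*Proof.* If $b\ge0$ and $\|G_b\|_2\le1$, then every feasible $\theta$ satisfies
$$\tfrac12\|\theta\|^2\ge\tfrac12\|WG_b\|^2+\tfrac12\|H\|^2\ge\langle WG_b,H\rangle=\sum_\nu b_\nu m_\nu\ge\sum_\nu b_\nu .\tag{3}$$
For $b=a$ the bound is $\langle G_a,\hat Z\rangle=\operatorname{tr}\Lambda$. SELI points exist because $d\ge k-1$, and they attain it.

Conversely, equality forces $WP=W$, $H=WVU^T$, and $m_\nu=1$ for all $\nu$. These give $W^TH=\hat Z$, then $W^TW=A$, and then $H^TH=U\Lambda U^T$. They also give $\theta=(HG_a^T,WG_a)$.

At a KKT point with multipliers $b$, we have $\theta=(HG_b^T,WG_b)$ and $\frac12\|\theta\|^2=\sum_\nu b_\nu$. Thus $W=WG_bG_b^T$. If $W$ has rank $k-1$, its row space is $\mathbf 1^\perp$, so $G_bG_b^T=P$. Then (3) proves optimality. ∎

We use the following result of Lyu and Li [8, Theorems 4.1 and 4.4 and Appendix G]. It applies to our loss because integer weights amount to repeating inputs.

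> Once $\mathcal L<\log2$, the smoothed margin $\mu(\theta)=-\log(e^{\mathcal L}-1)/\|\theta\|^2$ is nondecreasing, $\|\theta\|\to\infty$, and every limit point of $\theta/\|\theta\|$ is a positive multiple of a KKT point.

When $\mathcal L<\log2$ we have $\mu=(\min_\nu m_\nu+O(1))/\|\theta\|^2$. So all limit points have the same normalized margin $\min_\nu m_\nu/\|\theta\|^2$, namely $\lim\mu>0$. If one of them has $\operatorname{rank}W=k-1$, it is optimal by Lemma B.1. Then all of them are optimal, and the trajectory is a SELI trajectory. The converse is clear.

For $k=3$, a classifier matrix of rank at most one cannot give positive margins to all three classes. So the rank condition holds automatically.

Finally, let $\mu_0\ge0$ be the largest normalized margin subject to $\operatorname{rank}W\le k-2$. By compactness and Lemma B.1, it is strictly suboptimal. The open set $\{\mu>\mu_0\}$ therefore contains all large multiples of SELI points. By the above, a trajectory is a SELI trajectory exactly when it enters this set. Hence $\Omega$ is nonempty and open. ∎

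### B.2 Proof of Proposition 2

From now on $s=\log t$, a prime denotes $d/ds$, and $\varepsilon=(\log s)/s$. Let $\Pi=W(W^TW)^\dagger W^T$ be the projector onto the span of the classifiers. In Sec. B, constants may depend on the trajectory.

Let $K$ be the Gram matrix of the gradients $\nabla m_\nu$. Then
$$\dot m=Kp,\qquad\dot{\mathcal L}=-p^TKp .$$
The matrix $K$ is linear in $(W^TW,H^TH)$. So $K/r\to\hat K$, its value at any SELI point. We need two properties of $\hat K$.

- It is positive definite. Indeed, the $h_i$-component of $\sum_\nu b_\nu\nabla m_\nu$ is $\sum_jb_{ij}(w_{y_i}-w_j)$, and at a SELI point these $k-1$ differences are linearly independent.
- It satisfies $\hat Ka=2\cdot\mathbf 1$. This follows from Lemma B.1 and Euler's identity $\langle\nabla m_\nu,\theta\rangle=2m_\nu$.

*Step 1: the scale.* All margins are asymptotic to $r$. Hence $\log(1/\mathcal L)\sim r$ and $\|p\|\asymp\mathcal L$, and so
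$$\frac d{dt}\frac1{\mathcal L}=\frac{p^TKp}{\mathcal L^2}\asymp\log\frac1{\mathcal L}.$$
Integrating gives $1/\mathcal L=t^{1+o(1)}$. Thus $r\sim s$.

*Step 2: convergence to the dual certificate.* Put $u_\nu=2ts\,\omega_{y_i}e^{-m_\nu}$. Let $\tilde K$ be $K/s$ with column $(i,j)$ multiplied by $\pi_i[y_i]$, and put $\chi=1/s+\|\tilde K-\hat K\|$. Then $\chi\to0$, and
$$(\log u)'=\Big(1+\frac1s\Big)\mathbf 1-\frac12\tilde Ku=-\frac12\hat K(u-a)+O\big(\chi\,(1+\|u-a\|)\big).$$
Consider Volterra's function $\mathcal V=\sum_\nu\big(u_\nu-a_\nu-a_\nu\log(u_\nu/a_\nu)\big)$. For some $c_0,C>0$ and all large $s$,
$$\mathcal V'=(u-a)^T(\log u)'\le-c_0\|u-a\|^2+C\chi^2 .\tag{4}$$
For each $\tau>0$, the distance $\|u-a\|$ is bounded away from zero on $\{\mathcal V\ge\tau\}$. So at late times $\mathcal V$ decreases at a uniform rate on that set. Hence $\mathcal V\to0$ and $u\to a$.

*Step 3: the rate.* By Step 2, $m_\nu=s+O(\log s)$. Since $z_i=-P\sum_{j\ne y_i}m_{ij}e_j$, we get $Z/s=\hat Z+O(\varepsilon)$.

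The conservation law gives
$$(W^TW)^2=ZZ^T+W^T\Delta W=s^2\big(A^2+O(\varepsilon)\big).$$
Taking square roots on $\mathbf 1^\perp$ yields $W^TW/s=A+O(\varepsilon)$.

The conservation law also gives $(I-\Pi)HH^T(I-\Pi)=-(I-\Pi)\Delta(I-\Pi)$. Therefore
$$(I-\Pi)H=O(1),\qquad\Pi H=W(W^TW)^\dagger Z,\tag{5}$$
and so $H^TH/s=U\Lambda U^T+O(\varepsilon)$.

Since also $\pi_i[y_i]=1-O(1/t)$, we conclude that $\chi=O(\varepsilon)$. Near $a$ we have $\mathcal V\asymp\|u-a\|^2$, so (4) and Grönwall's inequality give $u=a+O(\varepsilon)$. This is Proposition 2. ∎

### B.3 Motion of the classifiers

**Lemma B.2.** On every SELI trajectory, $2tsG=VU^T+O(\varepsilon)$ and
$$W'=\frac1{2s}W\big(I+O(\varepsilon)\big)-\frac1{2s^2}\Delta WL+O(\varepsilon/s).\tag{6}$$
Moreover, $W/\sqrt s$ converges to a matrix $\hat W$ with $\hat W^T\hat W=A$, and $\Pi'=O(\varepsilon/s)$.

*Proof.* The first claim restates $u=a+O(\varepsilon)$. Since $VU^T=L\hat Z$, we may write $2tsG=LZ/s+E$ with $E=O(\varepsilon)$. Also $HZ^T=HH^TW=WW^TW-\Delta W$. Hence
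$$W'=tHG^T=\frac1{2s^2}\big(WW^TW-\Delta W\big)L+\frac1{2s}HE^T .$$
Here $WW^TWL/s=W(I+O(\varepsilon))$, because $AL=P$ and $WP=W$. By (5), $HE^T=W\cdot O(\varepsilon)+O(\varepsilon)$. This proves (6).

It follows that $(W/\sqrt s)'=O(\varepsilon/s)$, which is integrable. The projector $\Pi$ is a smooth function of $W/\sqrt s$ near $\hat W$, so it obeys the same bound. ∎

### B.4 Proof of Theorem 1: every trajectory

We need a special case of Perron's theorem [19].

**Lemma B.3.** Let $x'=-M(s)x$ with $x\ne0$, where $M(s)$ converges to a symmetric matrix $\hat M$. Then $x/\|x\|$ approaches the eigenspace of some eigenvalue $\gamma$ of $\hat M$, and $\|x\|=e^{-(\gamma+o(1))s}$.

*Proof.* Take a gap of length $\kappa>0$ between consecutive eigenvalues. Let $\phi$ be the fraction of $\|x\|^2$ carried by the eigenspaces below the gap. Then
$$\phi'\ge2\kappa\,\phi(1-\phi)-o(1).$$
At late times $\phi$ therefore increases at a uniform rate on any given compact subinterval of $(0,1)$. So $\phi$ tends to $0$ or to $1$. Applying this to every gap singles out one eigenspace, and then $(\log\|x\|)'\to-\gamma$. ∎

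Both $h_i$ and $h_{i'}$ solve $\dot h=-W\nabla\ell_c(W^Th)$. Subtracting gives
$$\delta'=-M\delta,\qquad M=tWQW^T\succeq0,\qquad Q=\int_0^1\nabla^2\ell_c(z_{i'}+\tau\zeta)\,d\tau .\tag{7}$$
At a logit vector with softmax $\pi$,
$$\nabla^2\ell_c=\omega_c\sum_{j<l}\pi[j]\,\pi[l]\,(e_j-e_l)(e_j-e_l)^T .$$
Margins are linear in the logits, so Proposition 2 holds uniformly on the segment in (7). Thus $2tsQ\to S_c$, and
$$M\to\hat M:=\tfrac12\hat WS_c\hat W^T .$$
The nonzero eigenvalues of $\hat M$ are the $\gamma_{c,l}$. Its kernel is $\ker\hat W^T$, of dimension $d-k+1$.

If $\delta(0)=0$, then $\delta\equiv0$. Otherwise Lemma B.3 leaves two cases.

- **$\gamma>0$.** Then $\|\delta\|=t^{-\gamma+o(1)}$ and $\delta_\infty=0$.
- **$\gamma=0$.** Then $\|\Pi\delta\|=o(\|\delta\|)$. The vector $\delta_\perp=(I-\Pi)\delta$ satisfies $\delta_\perp'=-\Pi'\delta=O(\varepsilon/s)\|\delta_\perp\|$. Since $\varepsilon/s$ is integrable, $\delta$ converges to a *nonzero* vector $\delta_\infty\in\ker\hat W^T$.

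For $d=k-1$ only the first case occurs, and $\|\zeta\|\asymp\sqrt s\,\|\delta\|$. This proves the first claim of (i).

For any $d$, combine (6) and (7), and note that $\varepsilon/s=o(s^{-3/2})$. This gives
$$\zeta'=(W')^T\delta-tW^TWQ\zeta=-\big(T_c+o(1)\big)\zeta-\frac1{2s^{3/2}}\big(L\hat W^T\Delta\delta_\infty+o(1)\big).$$
Put $y=s^{3/2}\zeta+\frac12T_c^{-1}L\hat W^T\Delta\delta_\infty\in\mathbf 1^\perp$. Then $y'=-(T_c+o(1))y+o(1)$, so
$$\tfrac12(y^TLy)'\le-(\gamma_c-o(1))\,y^TLy+o(1)\|y\| .$$
Hence $y\to0$. This proves (1), in fact for every $d\ge k-1$. ∎

## C Proof of Theorem 1: almost every trajectory

### C.1 A criterion for null sets

Fix a countable dense set of unit vectors $v\in\mathbb R^d$. Call two trajectories $\theta,\tilde\theta$ an *$(s_0,v)$-pair* if, at $s=s_0$, they agree except that
$$h_i-\tilde h_i=\alpha v,\qquad0<|\alpha|\le1 .$$

A Borel set of initializations that contains no $(s_0,v)$-pair is null. Indeed, its image at $s=s_0$ meets each line in a fixed direction in a countable set. That image is null by Fubini's theorem, and the flow is a diffeomorphism. All sets below are Borel, being defined by limits and inequalities involving continuous functions of the initialization.

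For an integer $q\ge3$, call a SELI trajectory *$q$-regular* if $\|\Delta\|\le q$ and, for all $s\ge q$, we have $\operatorname{rank}W=k-1$ and
$$\|\theta\|^2\le qs,\qquad\min_\nu m_\nu\ge\log(ts/q),\qquad\|2tsG\|_2\le1+q\varepsilon,$$
$$\|\Pi'\|\le q\varepsilon/s,\qquad M\succeq\Pi/q,\qquad\|\delta\|\le q,\qquad\|\zeta\|\le qs^{-3/2}.$$
By Sec. B, every SELI trajectory is $q$-regular for some $q$. Below, constants $C$ depend only on $q$, $d$, the class sizes and the weights. In particular they do not depend on $s_0$.

### C.2 Comparing two trajectories

**Lemma C.1.** Let $\theta,\tilde\theta$ be an $(s_0,v)$-pair of $q$-regular trajectories, with $s_0\ge q$. For $s\ge s_0$ we have $\|\theta-\tilde\theta\|\le C|\alpha|\sqrt s$. The difference $\eta=\delta-\tilde\delta$ satisfies $\eta(s_0)=\alpha v$ and $\eta'=-M\eta-F$, where
$$\|F\|\le C|\alpha|\big(\|\tilde\delta\|+\sqrt s\,\|\tilde\zeta\|\big),\qquad\|(I-\Pi)F\|\le C|\alpha|\,s^{-1/2}\|\tilde\zeta\| .$$

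*Proof.* Write $D=(D_W,D_H)=\theta-\tilde\theta$. Expanding the flow equations gives
$$\frac12\frac d{dt}\|D\|^2=\langle G-\tilde G,\,Z-\tilde Z\rangle+\langle G+\tilde G,\,D_W^TD_H\rangle .$$
The first term is nonpositive because $\mathcal L$ is convex in $Z$. The second is at most $\frac12\|G+\tilde G\|_2\|D\|^2$. Thus $(\log\|D\|)'\le(1+q\varepsilon)/(2s)$, which gives the first claim. It also gives $\|Z-\tilde Z\|\le C|\alpha|s$.

Consider the convex set of logit vectors whose class-$c$ margins are all at least $\log(ts/q)$. There the softmax puts mass at most $C/(ts)$ outside $c$, so the second and third derivatives of $\ell_c$ are at most $C/(ts)$. Hence
$$t\|Q\|+t\|\tilde Q\|\le C/s,\qquad t\|Q-\tilde Q\|\le C|\alpha| .$$
By (7),
$$F=(M-\tilde M)\tilde\delta=tWQD_W^T\tilde\delta+tW(Q-\tilde Q)\tilde\zeta+tD_W\tilde Q\tilde\zeta .$$
The three terms are bounded by $C|\alpha|$ times $\|\tilde\delta\|$, $\sqrt s\,\|\tilde\zeta\|$ and $s^{-1/2}\|\tilde\zeta\|$, respectively. The first two lie in the range of $\Pi$. ∎

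### C.3 The slowest mode is almost always present

Let $\gamma_-<\gamma_+$ be the two smallest distinct eigenvalues of $\hat M$. They exist by Theorem 2(ii) and do not depend on the trajectory. We have $\gamma_-=\gamma_c$ if $d=k-1$, and $\gamma_-=0$ if $d\ge k$. Let $\Pi_-$ be the projector onto the $\gamma_-$-eigenspace. Put
$$\kappa=\tfrac12(\gamma_+-\gamma_-),\qquad\beta=\gamma_-+\kappa .$$

We show that the set $\mathcal B_1\subset\Omega$ on which $\|\delta\|\le t^{-\gamma_++o(1)}$ is null. Each trajectory in $\mathcal B_1$ admits $q$, $v$ and an integer $s_0\ge q$ such that it is $q$-regular, $\|\Pi_-v\|>\frac12$, and for all $s\ge s_0$,
$$\|M-\hat M\|\le\frac\kappa{16},\qquad C\big(\|\delta\|+\sqrt s\,\|\zeta\|\big)\le\frac\kappa{16}e^{-\beta s}.$$
Here $C$ is the constant of Lemma C.1. There are countably many triples $(q,v,s_0)$. So it suffices to show that two trajectories with the same triple cannot form an $(s_0,v)$-pair.

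Suppose they do. Put $X=\sup_{s\ge s_0}e^{\beta(s-s_0)}\|\eta(s)\|$, so that $|\alpha|\le X<\infty$. Let $\hat M$ and $\Pi_-$ be those of the first trajectory. Lemma C.1 gives
$$\eta'=-\hat M\eta+\Phi,\qquad\|\Phi(s)\|\le\frac\kappa8Xe^{-\beta(s-s_0)} .$$
Since $e^{\gamma_-s}\eta\to0$, we can integrate the $\Pi_-$-component backward from infinity. We integrate the complementary component forward from $s_0$. This yields
$$\|\Pi_-\eta(s)\|\le\frac X8\,e^{-\beta(s-s_0)},\qquad\|(I-\Pi_-)\eta(s)\|\le\Big(|\alpha|+\frac X8\Big)e^{-\beta(s-s_0)} .$$
Hence $X\le|\alpha|+X/4$, that is, $X\le\frac43|\alpha|$. At $s=s_0$ we obtain
$$\tfrac12|\alpha|<\|\Pi_-\eta(s_0)\|\le\tfrac16|\alpha| ,$$
a contradiction.

So for almost every initialization in $\Omega$, the exponent in Sec. B.4 is $\gamma_-$. This completes the proof of (i). For $d\ge k$, it shows that $\delta_\infty\ne0$ almost everywhere.

### C.4 The limit (1) is almost never zero

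Let $d\ge k$. Since $T_c^{-1}L$ is invertible on $\mathbf 1^\perp$, it remains to show that
$$\mathcal B_2=\{\theta(0)\in\Omega:\ \delta_\infty\ne0,\ \hat W^T\Delta\delta_\infty=0\}$$
is null. Consider an $(s_0,v)$-pair of $q$-regular trajectories in $\mathcal B_2$, where $s_0\ge q$ is so large that $\int_{s_0}^\infty q\varepsilon/s\,ds\le\frac14$.

*The two limits are close.* Lemma C.1 and regularity give $\|F\|\le C|\alpha|$ and $\|(I-\Pi)F\|\le C|\alpha|s^{-2}$. Since $M=\Pi M\Pi$,
$$(\Pi\eta)'=\Pi'\eta-M\,\Pi\eta-\Pi F,\qquad\big((I-\Pi)\eta\big)'=-\Pi'\eta-(I-\Pi)F .$$
Put $X=\sup_{s\ge s_0}\|\eta\|\le2q$. Integrate both equations, using $M\succeq\Pi/q$ in the first. Each component then has norm at most $C|\alpha|+X/4$. So $X\le C|\alpha|$, and $\|\delta_\infty-\tilde\delta_\infty\|\le C|\alpha|$. By Lemma C.1, the two limits of $W/\sqrt s$ also differ by at most $C|\alpha|$.

Both trajectories lie in $\mathcal B_2$, and their limits and conserved matrices are bounded in terms of $q$. Therefore
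$$\|\hat W^T(\tilde\Delta-\Delta)\delta_\infty\|=\|\hat W^T\tilde\Delta\,\delta_\infty\|\le C|\alpha| .\tag{8}$$

*The two conserved matrices are far apart.* Evaluating them at $s_0$ gives
$$\tilde\Delta-\Delta=\alpha\,(h_iv^T+vh_i^T)-\alpha^2vv^T .$$
Define
$$\psi_v(s)=\big\|\hat W^T\big(h_i(s)v^T+v\,h_i(s)^T\big)\delta_\infty\big\| .$$
Then (8) implies $\psi_v(s_0)\le C_1$, where $C_1$ does not depend on $s_0$ or on the pair. By Sec. C.1, the $q$-regular trajectories in $\mathcal B_2$ with $\psi_v(s_0)>C_1$ form a null set.

These countably many null sets cover $\mathcal B_2$. To see this, take a trajectory in $\mathcal B_2$ and choose $v$ with $v^T\delta_\infty\ne0$. By (5), $h_i/\sqrt s\to\hat WLe_c$. Since $\hat W^T\delta_\infty=0$ and $\hat W^T\hat WL=P$,
$$\frac{\psi_v(s)}{\sqrt s}\to|v^T\delta_\infty|\,\|Pe_c\|>0 .$$
So $\psi_v(s_0)>C_1$ for all large integers $s_0$. Hence $\mathcal B_2$ is null, which completes the proof of Theorem 1. ∎
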